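# Last-Iterate Learning in Monotone Games with Corrupted Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact gradients, the players of a smooth monotone game can approach equilibrium at rate $O(1/t)$ in the actions they actually play. This guarantee is fragile: when each gradient carries an adversarial error of size $\delta$, the usual analyses stop at accuracy $\sqrt\delta$. We show that the square root can be removed. Our learning rule is uncoupled, uses one gradient per round, and takes an extrapolated step from a heavy-tailed average of its past iterates. For every error sequence $(e_s)$, the action played in round $t$ has residual
$$\tilde O\Big(\frac1t+\sum_{s\le t}\frac{\|e_s\|}{t-s+1}\Big).$$
Errors bounded by $\delta$ therefore cost $\tilde O(\delta)$, and a total corruption $C$ gives dynamic regret $\tilde O(1+C)$. The rule needs neither strong monotonicity nor knowledge of $\delta$ or $C$. These bounds are optimal up to logarithmic factors, and no rule can replace the harmonic weights by summable ones.

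## 1 Introduction

Monotone games (Rosen, 1965) include convex-concave zero-sum games and are a standard model of multi-agent and adversarial learning. In such games one wants the current actions to be near equilibrium, and not only their time average. With exact gradients this *last-iterate* problem is well understood. Optimistic gradient methods converge at rate $O(1/\sqrt t)$ (Cai et al., 2022; Gorbunov et al., 2022). Anchoring improves this to the optimal $O(1/t)$, with $O(\log T)$ dynamic regret over $T$ rounds (Cai and Zheng, 2023).

Feedback is rarely exact. It may be biased or manipulated, an opponent may depart from its algorithm, and the payoffs may drift. Tsuchiya et al. (2025, 2026) showed that *static* regret, and hence the time average of play, degrades gracefully under such corruption. For the actions themselves, the standard estimates are much weaker. Errors of size $\delta$ give accuracy $\sqrt\delta$, and a total corruption $C$ gives cumulative error $\sqrt{(1+C)T}$. The natural lower bounds are only $\delta$ and $C$. To our knowledge, it was open whether any learning rule can approach these lower bounds without a condition number.

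**Contributions.** We answer this question up to logarithmic factors. Theorem 2 bounds the residual in every round and for every error sequence. It charges an error made $n$ rounds earlier with weight $O(1/n)$. It can also be applied from any starting round, so the players recover from an arbitrary past without having to detect that anything went wrong.

The main tool is a result on inexact fixed-point iterations that holds in every normed space (Theorem 1). It improves the weight of an error of age $n$ from $1/\sqrt n$ (Bravo et al., 2019) to $1/n$. We also prove that no summable sequence of weights is possible (Theorem 3).

**Outline.** §2 sets up the problem. §3 shows why extrapolation alone fails and introduces the averaging scheme. §4 states the learning rule with its upper and lower bounds. §5 treats other sources of error, and §6 discusses related work. The proofs of the results of §3 and §4 are in §A–§D.

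## 2 Learning in games with corrupted feedback

### 2.1 Monotone games

Player $i$ chooses an action $y^i$ in a closed convex subset $\Omega_i$ of a Euclidean space. Its loss $\mathcal L_i(y)$ is differentiable and convex in $y^i$. Let $\Omega=\prod_i\Omega_i$ and $F(y)=(\nabla_{y^i}\mathcal L_i(y))_i$. The Nash equilibria are the solutions of the variational inequality
$$\text{find } x^*\in\Omega\quad\text{such that}\quad \langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in\Omega. \tag{VI}$$

**Assumption 1.** Problem (VI) has a solution $x^*$, and for all $y,y'\in\Omega$,
$$\langle F(y)-F(y'),y-y'\rangle\ge0,\qquad \|F(y)-F(y')\|\le L\|y-y'\|.$$

### 2.2 Feedback

In round $t=0,1,\dots$ the players choose $y_t\in\Omega$. Player $i$ then observes only the $i$-th block of
$$g_t=F(y_t)+e_t .$$
We assume nothing about the errors $e_t$. They may be chosen by an adversary who knows the algorithm and sees $y_t$.

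### 2.3 Measures of convergence

Let $P_\Omega$ be the projection onto $\Omega$, and let $\mathcal N(y)$ be the normal cone of $\Omega$ at $y$. We use the *tangent residual* (Cai et al., 2022),
$$r(y)=\min_{v\in\mathcal N(y)}\|F(y)+v\|,$$
which equals $\|F(y)\|$ when there are no constraints. If $\Omega$ has diameter $D$, then
$$\mathrm{Gap}(y):=\max_{y'\in\Omega}\langle F(y),y-y'\rangle\le D\,r(y). \tag{1}$$
By convexity, $\mathrm{Gap}(y)$ bounds what any player gains by switching to a best response. So $\sum_t\mathrm{Gap}(y_t)$ bounds each player's *dynamic regret*, its regret against a comparator that best responds in every round.

Throughout, $\lesssim$ hides numerical constants only.

## 3 Extrapolation and averaging under errors

### 3.1 Extrapolation alone

*Extrapolation from the past* (Popov, 1980; Gidel et al., 2019), also called the optimistic gradient method, starts from $y_0=x_0$ and iterates
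$$y_t=P_\Omega[x_{t-1}-\eta g_{t-1}],\qquad x_t=P_\Omega[x_{t-1}-\eta g_t]. \tag{2}$$
Consider the unconstrained game $\min_\theta\max_\phi\kappa\theta\phi$. Each step of (2) rotates the iterate by an angle of about $\eta\kappa$, but shrinks it only by a fraction of order $(\eta\kappa)^2$. A small error can cancel the shrinkage.

**Proposition 1.** *Let $0<\eta\le1/(2L)$ and $0<\delta\le LR$. There are $\kappa\le L$, a starting point of norm $R$, and errors $\|e_t\|\le\delta$ for which the iterates of (2) on this game satisfy $r(y_t)\ge\sqrt{LR\delta}$ for all $t$.*

Over $T$ rounds, a budget $C=\delta T$ thus forces a cumulative residual of at least $\sqrt{LRCT}$. Since the adversary picks the speed of rotation, we need damping at every time scale.

### 3.2 Heavy-tailed averaging

Fix $\gamma\in(0,1/4]$ and let $p=1-\gamma$. Define
$$A_0=1,\qquad A_n=\prod_{j=1}^n\Big(1-\frac pj\Big),\qquad a_n=A_{n-1}-A_n=\frac pnA_{n-1}\quad(n\ge1). \tag{3}$$
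The weights $a_n$ form the distribution of Sibuya (1979), whose tail $A_n$ is of order $\gamma n^{-p}$. We take each step from the average
$$z_t=A_{t-1}x_0+\sum_{s=1}^{t-1}a_{t-s}\,x_s . \tag{4}$$
Its rate of convergence will be
$$\rho(t)=\frac{1+\gamma\ln t}{t^{1-\gamma}} .$$

**Theorem 1.** *Let $\mathcal X$ be a convex subset of a normed space, and let $S:\mathcal X\to\mathcal X$ be nonexpansive with a fixed point $x^*$. Let $x_0,x_1,\ldots\in\mathcal X$ satisfy $\|x_t-Sz_t\|\le\delta_t$ for $t\ge1$, where $z_t$ is given by (4). Then for all $t\ge1$,*
$$\|z_t-Sz_t\|\lesssim\frac1\gamma\Big(\|x_0-x^*\|\,\rho(t)+\sum_{s=1}^t\frac{\delta_s}{t-s+1}\Big).$$

The intuition is as follows. The averages $z_t$ and $z_{t-h}$ have a fraction $A_h$ of their mass in common. Cancelling common mass bounds the displacement of the iterates over $h$ steps by half their displacement over $2h$ steps, plus the errors of about $1/A_h$ steps. Because $1/A_h$ grows more slowly than $h$, this inequality can be summed over the scales $h,2h,4h,\dots$

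## 4 Learning with corrupted gradients

The implicit step $(I+\eta F+\mathcal N)^{-1}$ is nonexpansive, but the players cannot evaluate it. We approximate it by extrapolation from the past and treat the discrepancy as one more error.

> **Algorithm 1.** Extrapolation from a heavy-tailed average.
>
> **Input:** $\gamma\in(0,1/4]$, step size $\eta$, point $x_0\in\Omega$.
>
> Play $y_0=x_0$ and receive $g_0$. For $t=1,2,\dots$:
>
> 1. *Average:* compute $z_t$ by (4).
> 2. *Extrapolate:* play $y_t=P_\Omega[z_t-\eta g_{t-1}]$ and receive $g_t$.
> 3. *Update:* set $x_t=P_\Omega[z_t-\eta g_t]$.

Each line separates across players. They share $\gamma$ and $\eta$ and never communicate.

**Theorem 2.** *There is a numerical constant $c_0>0$ with the following property. Under Assumption 1, run Algorithm 1 with $\eta=c_0\gamma/L$. Then for every error sequence and all $0\le\tau<t$,*
$$r(y_t)\lesssim\frac{LR_\tau}{\gamma^2}\,\rho(t-\tau)+\frac1\gamma\sum_{s=\tau}^{t}\frac{\|e_s\|}{t-s+1}, \tag{5}$$
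*where $R_\tau$ is the largest distance from $x^*$ to the points $y_\tau,x_0,\dots,x_\tau$.*

For $\tau=0$, $R_\tau$ is the initial distance $R=\|x_0-x^*\|$. On a bounded domain $R_\tau\le D$, so (5) holds whatever feedback was given before round $\tau$.

With fixed $\gamma$ the rule needs no horizon. Its residual tends to zero whenever $\|e_t\|=o(1/\ln t)$, even if the errors are far from summable. Choosing $\gamma$ from the horizon gives nearly optimal rates.

**Corollary 1.** *Let $T\ge55$, $\gamma=1/\ln T$ and $\eta=c_0\gamma/L$. Under Assumption 1:*

*(i) If $\|e_s\|\le\delta$ for all $s$, then for all $1\le t\le T$,*
$$r(y_t)\lesssim\Big(\frac{LR}{t}+\delta\Big)\ln^2T .$$

*(ii) If $\sum_{s=0}^T\|e_s\|\le C$, then*
$$\sum_{t=1}^Tr(y_t)\lesssim LR\ln^3T+C\ln^2T .$$

By (1), each player's dynamic regret is at most $D$ times the bound in (ii).

Even with exact feedback, deterministic first-order methods cannot improve on $LR/t$ in high dimension (Yoon and Ryu, 2021). The error terms are also necessary. In the next theorem, a *rule* is any map, possibly randomized, from past feedback to the next action.

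**Theorem 3.** *Consider one-player games with $\Omega=[-1,1]$ and $L=1$.*

*(i) For every rule, every $T$ and every $0<\delta\le1/4$, some game and some errors bounded by $\delta$ give*
$$\mathbb E\sum_{t=0}^Tr(y_t)\ge\frac{\delta(T+1)}2 .$$

*(ii) Let $\alpha_t\to0$ and $K\ge0$. Suppose that a rule guarantees, for all games, errors and rounds,*
$$\mathbb E\,r(y_t)\le\alpha_t+\sum_{s=0}^tK(t-s)\,\mathbb E\|e_s\| .$$
*Then $\sum_nK(n)=\infty$.*

Part (i) shows that the linear dependence on $\delta$ and on $C$ is unavoidable. Part (ii) shows that the weight $1/n$ in (5) cannot be improved even to $1/(n\ln^2n)$.

## 5 Other sources of error

Theorem 2 is deterministic, so the operator $F$ and the errors can be identified after the run. In the first two applications, $\Omega$ has diameter $D$, all operators are bounded by $M$, and the parameters are those of Corollary 1.

**Players who deviate.** Suppose, as in Tsuchiya et al. (2025), that the algorithm proposes $y_t$ but $\hat y_t\in\Omega$ is played. The feedback is $F(\hat y_t)+e'_t$. Let $\hat C=\sum_{t=0}^T\|\hat y_t-y_t\|$ and $C=\sum_{t=0}^T\|e'_t\|$. Then
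$$\|e_t\|\le\|e_t'\|+L\|\hat y_t-y_t\|,\qquad \mathrm{Gap}(\hat y_t)\le\mathrm{Gap}(y_t)+(M+LD)\|\hat y_t-y_t\|.$$
Corollary 1 therefore gives
$$\sum_{t=1}^T\mathrm{Gap}(\hat y_t)\lesssim LD^2\ln^3T+\big(DC+(M+LD)\hat C\big)\ln^2T .$$

**Games that change.** Suppose that round $t$ has its own operator $F_t$, with gap $\mathrm{Gap}_t$, and that $g_t=F_t(y_t)$. Split $\{0,\dots,T\}$ into any $m$ intervals. Let $\bar F_t$ be any monotone $L$-Lipschitz operators that do not change within an interval, and set $W=\sum_t\sup_\Omega\|F_t-\bar F_t\|$. The first round $\tau$ of an interval contributes at most $MD$. Applying (5) from $\tau$ to the other rounds gives
$$\sum_{t=0}^T\mathrm{Gap}_t(y_t)\lesssim m\big(MD+LD^2\ln^3T\big)+DW\ln^2T . \tag{6}$$
The players need not know $m$, $W$ or the intervals.

**Approximate value iteration.** Theorem 1 also applies outside games. Let $S$ be the Bellman optimality operator on the action values of a finite Markov decision process with discount $\beta$. Suppose that $S$ is evaluated with sup-norm error $\delta$, and that $R=\|x_0-Q^*\|_\infty\ge2\delta$. With $\gamma=1/4$ and $t=\lceil(R/\delta)^2\rceil$, Theorem 1 gives $\|z_t-Sz_t\|_\infty\lesssim\delta\ln(R/\delta)$.

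Let $\pi$ be greedy for $z_t$. By contraction, both $Q^*$ and $Q^\pi$ lie within $\|z_t-Sz_t\|_\infty/(1-\beta)$ of $z_t$. Hence
$$\|Q^*-Q^\pi\|_\infty\lesssim\frac{\delta\ln(R/\delta)}{1-\beta}.$$
Plain approximate value iteration can lose order $\delta/(1-\beta)^2$. Scherrer and Lesner (2012) remove one horizon factor by using non-stationary policies. Here the policy is stationary and deterministic.

## 6 Related work

The closest results on games are those of Cai and Zheng (2023), who assume exact feedback for their last-iterate bound, and of Tsuchiya et al. (2025, 2026), who allow corruption but bound external and swap regret. For time-varying zero-sum games, Zhang et al. (2022) bound the cumulative duality gap, and Anagnostides et al. (2023) bound the sum of squared gaps. Both guarantees give a cumulative gap of order at least $\sqrt T$. Bound (6) removes this term, with constants measured in Euclidean geometry.

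Other works restrict the game or the errors. Duvocelle et al. (2023) track equilibria under strong monotonicity. Tupitsa et al. (2023) treat Byzantine workers, and Vasin et al. (2025) treat relative errors, with guarantees that depend on a condition number. Kim and Alacaoglu (2026) give anytime last-iterate bounds for zero-mean noise. Anchors at many scales appear in recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024), which controls the point returned at the end of a run.

Iteration (4) belongs to the family of Mann (1953). Recursive bounds on the distances between iterates go back to Baillon and Bruck (1996), and Bravo et al. (2022) express them through optimal transport. The closest result to Theorem 1 is that of Bravo et al. (2019) on the inexact Krasnosel'skii–Mann iteration. For constant relaxation, their bound has the form
$$\frac1{\sqrt t}+\sum_{s\le t}\frac{\delta_s}{\sqrt{t-s+1}}.$$
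For Halpern's iteration, the corresponding error term is $\sum_{s\le t}(s/t)\delta_s$ (Bravo and Contreras, 2024). When $\delta_s=\delta$, both bounds give at best $\sqrt\delta$.

Several ingredients of our proof are known. The weights (3) are the Grünwald–Letnikov weights of fractional calculus (Lubich, 1986). Dungey (2011) showed that averaging the powers of a power-bounded *linear* operator with these weights gives an operator $V$ with $\|V^n-V^{n+1}\|=O(1/n)$. The splitting (9) below is the coupling of Mineka (1973), in the form used by Luo and Wang (2019).

We take the projected form of extrapolation from the past from Gidel et al. (2019), along with the way of bounding the distance between its two sequences. They and Mokhtari et al. (2020) interpret extrapolation as an approximate implicit step.

## 7 Conclusion

Players of a monotone game can keep their current actions about as close to equilibrium as their feedback allows, without knowing how reliable that feedback is.

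Our results leave logarithmic gaps. With exact feedback, Corollary 1 is slower than the rate of Cai and Zheng (2023) by a factor $\ln^2T$, and it uses $\ln T$ as an input. Algorithm 1 stores all past iterates, and our analysis does not exploit cancellation in zero-mean noise. We do not know whether one rule can combine an exact $O(1/t)$ rate with harmonic error weights.

## A Definitions and properties of the weights

Scalar sequences are nonnegative, indexed by $\mathbb Z$, and zero at negative indices. We set $a_0=0$. Inequalities between sequences are pointwise. We write
$$(f*g)(n)=\sum_mf(m)g(n-m),\qquad |f|=\sum_nf(n),\qquad(\partial f)(n)=nf(n),$$
and $\mathbf 1_h$ for the unit mass at $h$. We will use
$$f*g\le|f|\sup g,\qquad\partial(f*g)=\partial f*g+f*\partial g .$$

Let $\ell_h=h/\gamma$, and let $k=\sum_{m\ge0}a^{*m}$. By the binomial series, the generating functions of $A$, $a$ and $k$ are $(1-\zeta)^{-\gamma}$, $1-(1-\zeta)^p$ and $(1-\zeta)^{-p}$. In particular, for $n\ge0$,
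$$k_n=\prod_{j=1}^n\Big(1-\frac\gamma j\Big),\qquad (A*k)(n)=1 .$$
Finally, for $h\ge1$, let $\nu_h(n)=a_{n+h}/2$ when $n\ge1$, and $\nu_h(n)=0$ otherwise. Then $|\nu_h|=A_h/2$.

**Lemma 1.** *For all $n,h\ge1$:*

*(a) $\gamma n^{-p}\le A_n\le2\gamma n^{-p}$, $\;1/A_h\le2\ell_h^{\,p}$, and $k_{n-1}\le n^{-\gamma}$.*

*(b) $\sum_ma_m\min(m,h)=\sum_{j=0}^{h-1}A_j=\ell_hA_h\le2h^\gamma$.*

*(c) $0\le a_n-a_{n+h}\le2ha_n/n$.*

*(d) $\partial a*k\le1$.*

*(e) $2\nu_h*k\le4/\ell_h$.*

*Proof.* (a) We have $A_n=\frac\gamma n\prod_{j=1}^{n-1}(1+\gamma/j)$. Since $(1+1/j)^\gamma\le1+\gamma/j\le e^{\gamma/j}$, the product lies between $n^\gamma$ and $e^\gamma n^\gamma\le2n^\gamma$. Next, $1/A_h\le h^p/\gamma=\gamma^{-\gamma}\ell_h^{\,p}\le2\ell_h^{\,p}$. Finally, $k_{n-1}\le\exp(-\gamma\sum_{j<n}1/j)\le n^{-\gamma}$.

(b) The first equality is the tail-sum formula for an expectation. The second follows by induction from $\ell_1A_1=1$ and $(h+1)A_{h+1}=(h+\gamma)A_h$. The inequality follows from (a).

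(c) By (3), $a_j-a_{j+1}=a_j(1+p)/(j+1)$. For $j\ge n$ this lies in $[0,2a_n/n]$. Sum over $h$ consecutive values of $j$.

(d) By (3), $\partial a=p\,\mathbf 1_1*A$, and $A*k\le1$.

(e) Split $\sum_jk_j\,2\nu_h(n-j)$ at $j=h$. For $j<h$, use $2\nu_h\le a_{h+1}\le pA_h/h$ and $\sum_{j<h}k_j\le h^p/p$. For $j\ge h$, use $k_j\le h^{-\gamma}$ and $|2\nu_h|=A_h$. Each part is at most $A_hh^{-\gamma}\le2/\ell_h$. ∎

For $n\ge0$, let
$$w(n)=\frac1{n+1},\qquad\psi(n)=\frac1{(n+1)^{1+\gamma}} .$$

**Lemma 2.** *We have $w*\psi\lesssim w/\gamma$, and $(w*A)(t-1)\lesssim\rho(t)$ for $t\ge1$.*

*Proof.* Split $\sum_m\psi(m)w(n-m)$ at $m=n/2$. The terms with $m\le n/2$ total at most $2w(n)|\psi|\le2w(n)(1+1/\gamma)$. The others total at most $4\psi(n)(1+\ln(n+1))$. Since $1+\ln(n+1)\le(n+1)^\gamma/\gamma$, the first claim follows.

Split $\sum_mA_m\,w(t-1-m)$ at $m=(t-1)/2$. By Lemma 1(b), the first part is at most $(2/t)\,2t^\gamma$. In the second part $m\ge t/2$, so by Lemma 1(a) it is at most $4\gamma t^{-p}(1+\ln t)$. ∎

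## B Extrapolation on a bilinear game

**Proof of Proposition 1.** Identify $(\theta,\phi)$ with $\theta+i\phi$, so that $F(y)=-i\kappa y$. Choose
$$\kappa=\min\Big\{L,\sqrt{\delta/(\eta R)}\Big\},\qquad\xi=\eta\kappa\le\tfrac12,\qquad q=e^{i\xi}.$$
Start at $x_0=y_0=R$, and give the feedback $g_t=Rq^t(q^{-1}-1)/\eta$ for $t\ge0$. Then (2) yields $x_t=Rq^t$ and $y_t=Rq^{t-1}(2-q^{-1})$ for $t\ge1$. For all $t\ge0$ we thus have
$$|y_t|\ge R,\qquad |y_t-x_t|\le R|q-1|^2\le R\xi^2 .$$
It follows that
$$\eta|e_t|\le\eta|g_t-F(x_t)|+\xi|x_t-y_t|\le R\,|e^{-i\xi}-1+i\xi|+R\xi^3\le R\xi^2 .$$
So $|e_t|\le R\eta\kappa^2\le\delta$, while $r(y_t)=\kappa|y_t|\ge\kappa R\ge\sqrt{LR\delta}$. ∎

## C The averaging lemma

Theorems 1 and 2 both rest on the following statement.

**Lemma 3.** *Let $(\tilde x_t)_{t\in\mathbb Z}$ be a sequence in a normed space that is constant for $t\le0$. Let $\tilde z_t=\sum_{n\ge1}a_n\tilde x_{t-n}$. Let $\varepsilon_t\ge0$ vanish for $t\le0$, and suppose that*
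$$\|\tilde x_t-\tilde x_s\|\le\|\tilde z_t-\tilde z_s\|+\varepsilon_t+\varepsilon_s\qquad\forall s,t\in\mathbb Z. \tag{7}$$
*Then for all $t$,*
$$\|\tilde x_t-\tilde x_{t-1}\|\lesssim\frac{(\psi*\varepsilon)(t)}\gamma,\qquad\|\tilde x_t-\tilde z_t\|\lesssim\frac{(w*\varepsilon)(t)}\gamma . \tag{8}$$

We prove it in three steps. For $h\ge1$, let $\Delta_h(t)=\|\tilde x_t-\tilde x_{t-h}\|$. This vanishes for $t\le0$.

### C.1 An inequality between two scales

Define $\sigma_h$ by the splitting
$$a=\sigma_h+\nu_h+\mathbf 1_h*\nu_h . \tag{9}$$
Explicitly,
$$\sigma_h(n)=\begin{cases}a_n-a_{n+h}/2,&1\le n\le h,\\ (a_n-a_{n+h})/2,&n>h.\end{cases}$$
By Lemma 1(c),
$$0\le\sigma_h\le a,\qquad|\sigma_h|=1-A_h,\qquad n\,\sigma_h(n)\le a_n\min(n,h). \tag{10}$$

Insert (9) into both $\tilde z_t$ and $\tilde z_{t-h}$. The term $\sum_n\nu_h(n)\tilde x_{t-h-n}$ appears in both and cancels, leaving
$$\tilde z_t-\tilde z_{t-h}=\sum_n\sigma_h(n)(\tilde x_{t-n}-\tilde x_{t-n-h})+\sum_n\nu_h(n)(\tilde x_{t-n}-\tilde x_{t-n-2h}).$$
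Together with (7), this gives
$$\Delta_h\le\sigma_h*\Delta_h+\nu_h*\Delta_{2h}+(\mathbf 1_0+\mathbf 1_h)*\varepsilon . \tag{11}$$

Let $G_h=\sum_{m\ge0}\sigma_h^{*m}$. By (10), $G_h\le k$ and $|G_h|=1/A_h$. Since $\sigma_h$ is supported on $n\ge1$, the sequence $\sigma_h^{*m}*\Delta_h$ vanishes at $t$ once $m\ge t$. Substituting (11) into itself repeatedly therefore gives
$$\Delta_h\le G_h*\nu_h*\Delta_{2h}+(\mathbf 1_0+\mathbf 1_h)*G_h*\varepsilon . \tag{12}$$

The sequences $\hat G_h=A_hG_h$ and $\hat\nu_h=2\nu_h/A_h$ are probability distributions, and $G_h*\nu_h=\frac12\hat G_h*\hat\nu_h$. Apply (12) successively at the scales $h_j=2^jh$. At any fixed $t$ the remainder eventually vanishes, because every $\nu_{h_j}$ is supported on $n\ge1$. We obtain
$$\Delta_h\le\big(G_h+\mathbf 1_h*G_h+Q_h\big)*\varepsilon,\qquad Q_h=\sum_{j\ge1}\frac{2^{-j}}{A_{h_j}}\,(\mathbf 1_0+\mathbf 1_{h_j})*\mu_j, \tag{13}$$
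where $\mu_j$ is the probability distribution
$$\mu_j=(\hat G_{h_0}*\hat\nu_{h_0})*\cdots*(\hat G_{h_{j-1}}*\hat\nu_{h_{j-1}})*\hat G_{h_j}.$$

### C.2 Pointwise bounds on the kernels

For $n\ge0$, let
$$\varphi_h(n)=(n+1)^{-\gamma}\min\Big\{1,\frac{\ell_h}{n+1}\Big\}.$$

**Lemma 4.** *For every $h\ge1$, $G_h\lesssim\varphi_h$ and $Q_h\lesssim\varphi_h$.*

*Proof.* We first bound the tail of $G=G_h$. Write $\sigma=\sigma_h$. Applying $\partial$ twice to $G=\mathbf 1_0+\sigma*G$ gives
$$\partial G=(\partial\sigma*G)*G,\qquad\partial^2G=\partial^2\sigma*G*G+2\,(\partial\sigma*G)*\partial\sigma*G*G .$$
We need three estimates:

- By Lemma 1(d), $\partial\sigma*G\le\partial a*k\le1$.
- By (10) and Lemma 1(b), $|\partial\sigma|\le\ell_hA_h$.
- By (10), (3) and the monotonicity of $A$, $\;n^2\sigma(n)\le A_{n-1}\min(n,h)\le\sum_{j<h}A_j=\ell_hA_h$.

Hence $\partial G\le|G|$ and $\partial^2G\le3\ell_hA_h|G|^2=3\ell_h|G|$. The geometric mean of these two bounds is
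$$n^{3/2}\,\hat G_h(n)\le\sqrt{3\ell_h}. \tag{14}$$

If $n+1\le\ell_h$, then $G_h(n)\le k_n\le\varphi_h(n)$. If $n+1>\ell_h$, then (14) and Lemma 1(a) give
$$G_h(n)\lesssim\ell_h^{3/2-\gamma}(n+1)^{-3/2}\le\varphi_h(n).$$
This proves the first claim.

We turn to $Q_h$. By (3), Lemma 1(a) and $p\ge1/2$, for $n\ge1$,
$$\hat\nu_h(n)=\frac{p\,A_{n+h-1}}{(n+h)A_h}\le\frac2{n+h}\Big(\frac h{n+h-1}\Big)^p\le\frac{2\sqrt h}{n^{3/2}}\le\frac{\sqrt{\ell_h}}{n^{3/2}}. \tag{15}$$

For a probability distribution $f$, let $[f]=\sup_nn\,f(n)^{2/3}$. This quantity is subadditive under convolution of probability distributions. Indeed, write $n=m+(n-m)$ and apply Minkowski's inequality with exponent $3/2$ and weights $f(m)g(n-m)$:
$$n\,(f*g)(n)^{2/3}\le\Big(\sum_mm^{3/2}f(m)g(n-m)\Big)^{2/3}+\Big(\sum_m(n-m)^{3/2}f(m)g(n-m)\Big)^{2/3}\le[f]+[g].$$

Fix $j\ge1$ and write $\ell=\ell_{h_j}=2^j\ell_h$. By (14) and (15),
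$$[\mu_j]\lesssim\sum_{i=0}^j(2^i\ell_h)^{1/3}\lesssim\ell^{1/3},$$
so $\mu_j(n)\lesssim\ell^{1/2}n^{-3/2}$. Moreover, $\mu_j$ contains the convolution factor $\hat G_{h_{j-1}}*\hat\nu_{h_{j-1}}=G_{h_{j-1}}*2\nu_{h_{j-1}}$, which is at most $8/\ell$ by Lemma 1(e). So $\mu_j\le8/\ell$ as well. Combining the two bounds,
$$\mu_j(n)\lesssim\ell^{1/2}(\ell+n)^{-3/2}\qquad(n\ge0).$$
Since $h_j\le\ell/4$, the same bound holds for $\mathbf 1_{h_j}*\mu_j$.

By Lemma 1(a), $2^{-j}/A_{h_j}\le2\ell_h\ell^{-\gamma}$. Therefore
$$Q_h(n)\lesssim\ell_h\sum_{\ell\in\{2\ell_h,4\ell_h,\dots\}}\ell^{1/2-\gamma}(\ell+n)^{-3/2}.$$
Let $m=\ell_h+n$. A term with $\ell\le m$ is at most $\ell^{1/2-\gamma}m^{-3/2}$, and a term with $\ell>m$ is at most $\ell^{-1-\gamma}$. Since $1/2-\gamma\ge1/4$, both geometric sums are $\lesssim m^{-1-\gamma}$, uniformly in $\gamma$. Thus
$$Q_h(n)\lesssim\ell_h(\ell_h+n)^{-1-\gamma}\le\varphi_h(n). \qquad ∎$$

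### C.3 Proof of Lemma 3

Take $h=1$ in (13). We have $\varphi_1\le\psi/\gamma$ and $\mathbf 1_1*\psi\le4\psi$, so Lemma 4 gives the first bound in (8).

For the second bound, use $\|\tilde x_t-\tilde z_t\|\le\sum_ha_h\Delta_h(t)$. By (13) and Lemma 4, it suffices to show that
$$\sum_ha_h\varphi_h(n)\lesssim\frac{w(n)}\gamma\qquad\text{and}\qquad\sum_{h=1}^na_hG_h(n-h)\lesssim\frac{w(n)}\gamma .$$

The first inequality follows from Lemma 1(b):
$$\sum_ha_h\varphi_h(n)\le\frac{\sum_ha_h\min(h,n+1)}{\gamma\,(n+1)^{1+\gamma}}\le\frac{2}{\gamma(n+1)} .$$

For the second inequality we may assume $n\ge1$. When $h\le n/2$, we have $G_h(n-h)\lesssim\varphi_h(n-h)\le4\varphi_h(n)$, so the first inequality covers these terms. When $h>n/2$, we have $a_h\le(2/n)\,\partial a(h)$. Since $G_h\le k$, Lemma 1(d) bounds the remaining terms by
$$\frac2n(\partial a*k)(n)\le\frac2n\le4w(n). \qquad ∎$$

## D Proofs of the theorems

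### D.1 Proof of Theorem 1

We treat the initial condition as an error. Let $\tilde x_t=x_t$ for $t\ge1$ and $\tilde x_t=x^*$ for $t\le0$. Define $\tilde z_t\in\mathcal X$ as in Lemma 3. For $t\ge1$,
$$z_t-\tilde z_t=A_{t-1}(x_0-x^*).$$

Set $\varepsilon_t=\delta_t+A_{t-1}\|x_0-x^*\|$ for $t\ge1$, and $\varepsilon_t=0$ otherwise. Then $\|\tilde x_t-S\tilde z_t\|\le\varepsilon_t$ for every $t\in\mathbb Z$. Since $S$ is nonexpansive, (7) holds. Lemma 3 and $\varepsilon\le w*\varepsilon$ give
$$\|z_t-Sz_t\|\le\|\tilde z_t-\tilde x_t\|+\varepsilon_t\lesssim\frac{(w*\varepsilon)(t)}\gamma .$$
The second part of Lemma 2 concludes the proof. ∎

### D.2 Proof of Theorem 2

Shift time so that $\tau=0$. Write $R=R_\tau$ and $\lambda=\eta L=c_0\gamma$, where $c_0\le1/3$ will be fixed below. Let $\tilde x_t=x_t$ for $t\ge1$ and $\tilde x_t=x^*$ for $t\le0$. Define $\tilde z_t$ and $\Delta_1$ as in §C. For $t\ge1$, the iterates with index at most $0$ have total weight $A_{t-1}$ in $z_t$, so
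$$\|z_t-\tilde z_t\|\le RA_{t-1}. \tag{16}$$

For $t\ge1$, define
$$u_t=\eta\|g_t-g_{t-1}\|,\qquad b_t=\eta\|e_t\|+\eta\|e_{t-1}\|+RA_{t-1},\qquad\varepsilon_t=\lambda u_t+b_t,$$
and let all three vanish for $t\le0$. Since the projection is nonexpansive, $\|x_t-y_t\|\le u_t$ for $t\ge1$.

**The update is an inexact implicit step.** Let $v_t=z_t+\eta(F(x_t)-g_t)$ for $t\ge1$, and $v_t=x^*$ for $t\le0$. Then for all $t\in\mathbb Z$,
$$v_t-\tilde x_t\in\eta F(\tilde x_t)+\mathcal N(\tilde x_t).$$
For $t\ge1$ this is the optimality condition of the projection defining $x_t$. For $t\le0$ it is (VI).

The operator $\eta F+\mathcal N$ is monotone, so $\langle v_t-v_s,\tilde x_t-\tilde x_s\rangle\ge\|\tilde x_t-\tilde x_s\|^2$. Hence $\|\tilde x_t-\tilde x_s\|\le\|v_t-v_s\|$. For $t\ge1$, (16) gives
$$\|v_t-\tilde z_t\|\le RA_{t-1}+\lambda\|x_t-y_t\|+\eta\|e_t\|\le\varepsilon_t ,$$
and $v_t=\tilde z_t$ for $t\le0$. So (7) holds and Lemma 3 applies.

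**The extrapolation error can be absorbed.** For $t\ge1$,
$$u_t\le\lambda\|y_t-y_{t-1}\|+\eta\|e_t\|+\eta\|e_{t-1}\| .$$
For $t\ge2$ we have $\|y_t-y_{t-1}\|\le u_t+\Delta_1(t)+u_{t-1}$. For $t=1$ we have $\|y_1-y_0\|\le u_1+\Delta_1(1)+R$. Since $\lambda\le1=A_0$, both cases give
$$u\le\lambda\,(u+\mathbf 1_1*u+\Delta_1)+b. \tag{17}$$

Let $U=w*u$ and $B=w*b$, so that $w*\varepsilon=\lambda U+B$. By Lemmas 3 and 2, there is a numerical constant $c_1$ such that
$$w*\Delta_1\le c_1\gamma^{-2}(\lambda U+B).$$
Convolve (17) with $w$ and use $\mathbf 1_1*w\le2w$. This gives
$$U\le(3\lambda+c_1c_0^2)\,U+(1+c_1c_0/\gamma)\,B .$$
Choose $c_0=\min\{1/3,\,1/(2\sqrt{c_1})\}$. The coefficient of $U$ on the right is then at most $1/2$. Each $U(t)$ is a finite sum, so we can rearrange to obtain
$$U\lesssim B/\gamma,\qquad w*\varepsilon=\lambda U+B\lesssim B. \tag{18}$$

**The residual of the played action.** By the definition of $y_t$, the vector $(z_t-y_t)/\eta-g_{t-1}$ lies in $\mathcal N(y_t)$. Therefore
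$$\begin{aligned}\eta\,r(y_t)&\le\|z_t-y_t\|+\eta\|F(y_t)-g_{t-1}\|\\&\le\|z_t-x_t\|+2u_t+\eta\|e_t\|\\&\le\|\tilde z_t-\tilde x_t\|+2u_t+b_t .\end{aligned}$$
By Lemma 3, (18), $u\le U$ and $b\le B$, the last line is $\lesssim B(t)/\gamma$. Finally, Lemma 2 gives
$$B(t)\lesssim R\,\rho(t)+\eta\sum_{s=0}^t\frac{\|e_s\|}{t-s+1}.$$
Dividing by $\eta=c_0\gamma/L$ and undoing the time shift proves (5). ∎

### D.3 Proof of Corollary 1

Since $T\ge55$, we have $\gamma\le1/4$. For $t\le T$ we have $t^\gamma\le e$ and $\gamma\ln t\le1$, so $\rho(t)\le2e/t$. Theorem 2 with $\tau=0$ gives
$$r(y_t)\lesssim\frac{LR\ln^2T}{t}+\ln T\sum_{s=0}^t\frac{\|e_s\|}{t-s+1}.$$
Bounding $\|e_s\|$ by $\delta$ proves (i). Summing over $t$ and exchanging the two sums proves (ii). ∎

### D.4 Proof of Theorem 3

Let $0<\delta\le1/4$. Draw $x^*$ uniformly from $[-1/2,1/2]$, and let
$$F(y)=\max\{-\delta,\min\{\delta,\,y-x^*\}\}.$$
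This is the derivative of a convex loss, and it is $1$-Lipschitz. If $|y-x^*|\ge\delta$, then $F(y)=\pm\delta$ and $r(y)=\delta$. This includes the endpoints of $\Omega$, where $F$ has the sign of the outward normal. Reporting $g_t=0$ requires an error of size at most $\delta$.

(i) Report $0$ in every round. Then $y_t$ is independent of $x^*$, so
$$\mathbb E\,r(y_t)\ge\delta(1-2\delta)\ge\delta/2 .$$
Sum over $t$, and fix a value of $x^*$ for which the expected sum is at least its average.

(ii) Fix $n\ge1$. Report $0$ in rounds $0,\dots,\tau$, and report the exact value afterwards. Condition on the internal randomness of the rule. Consider all actions it could take in rounds $\tau+1,\dots,\tau+n$ if every answer after round $\tau$ were $\pm\delta$. There are fewer than $2^n$ such actions, and they do not depend on $x^*$.

With probability at least $1-2^{n+1}\delta$, all of these actions are at distance at least $\delta$ from $x^*$. On this event, by induction on the round, every exact answer up to round $\tau+n$ is $\pm\delta$, and $r(y_{\tau+n})=\delta$. Averaging the assumed guarantee over $x^*$ gives
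$$\delta\,(1-2^{n+1}\delta)\le\alpha_{\tau+n}+\delta\sum_{m\ge n}K(m).$$
Let $\tau\to\infty$, divide by $\delta$, and let $\delta\to0$. We obtain $\sum_{m\ge n}K(m)\ge1$ for every $n$, so $K$ is not summable. ∎
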